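# Constraint-Aware Combinatorial Bandits: Choosing the Order Makes the Price of Cascading Feedback Logarithmic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study combinatorial bandits with a long-term cost constraint, a monotone $B$-Lipschitz reward, and cascading feedback. For $L$ arms and actions of size at most $K$, Dai et al. (INFOCOM 2026) obtain $\alpha$-regret $O(B\sqrt{KLT\ln T}/p^*)$, where $p^*$ is the smallest probability of observing a whole action. They ask whether $p^*$, which can be exponentially small in $K$, can be eliminated. We show that the answer depends on who orders the action. If the agent does, and the weights are independent, the minimax regret for the standard cascade is $\Theta(B\min\{K,\ln(e/p^*)\}\sqrt{LT})$. It is attained with one relaxation-and-rounding step per round, without knowing $p^*$ and without further assumptions on the reward. For arbitrary dependence and arbitrary stopping rules the rate is $\Theta(BK\sqrt{LT})$, free of $p^*$. If the order is imposed, a factor $1/\sqrt{p^*}$ is unavoidable, and dependence can force linear regret. Our algorithm also replaces $K$ by the budget in the leading term of the constraint violation.**

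## I. Introduction

In a constraint-aware combinatorial multi-armed bandit (CMAB), an agent repeatedly selects a set of at most $K$ out of $L$ arms. It seeks a large reward while keeping its average cost below a budget $b$. Under cascading feedback, the selected arms are scanned in order, and only a prefix of their outcomes is revealed.

Dai et al. [1] address this problem through relaxation and rounding (RR). For any monotone $B$-Lipschitz reward with a "nice" RR pair of ratio $\alpha$, their main theorem gives

$$R^\alpha(T)\le \frac{2B}{p^*}\sqrt{2KLT\ln\frac{2\pi^2LT^3}{3\delta}}+f_{\max}(L+\delta T).\tag{1}$$

They leave the elimination of $p^*$ open. The known way to remove it is to assume that rarely observed arms have little effect on the reward [6]. Even linear rewards fail that assumption, unless its constant is itself of order $1/p^*$.

First, we use a freedom already present in the model: rewards and costs depend on the selected *set*, while feedback depends on its *order*. After a random permutation, every selected arm is observed with probability $\Omega(1/\ln(e/p^*))$.

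Second, we design an index that measures its progress in *hits*, the outcomes that stop a scan. The standard cascade reveals at most one hit per round. Charging estimation errors to hits therefore removes the factor $\sqrt K$, and a suitable radius removes $\sqrt{\ln T}$. Together these steps reduce (1) to

$$O\big(B\min\{K,\ln(e/p^*)\}\sqrt{LT}\big).$$

Third, we treat more general feedback and imposed orders, and prove lower bounds for all algorithms. Table I summarizes the results. Five entries are tight up to universal constants. The sixth has a doubly logarithmic gap.

**TABLE I: Minimax regret over instances with $p^*\ge p$, for $p\le1/2$, $2\le K\le L/2$ and large $T$.** The classes are defined in Section III; $d=1$ is the standard cascade.

| Feedback class | Free order | Imposed order |
|---|---|---|
| $d$-hit | $B\min\{K,d+\ln\frac1p\}\sqrt{LT/d}$ | $B\sqrt{LT/p}$ for $d=1$ † |
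| Unbiased | $B\min\{K,\sqrt{K/p}\}\sqrt{LT}$ | $B\sqrt{KLT/p}$ |
| Arbitrary | $BK\sqrt{LT}$ | $BKT$ |

† The upper bound is larger by a factor $O(\sqrt{\ln(e+\ln(1/p))})$.

## II. Related Work

Table II lists the closest bounds for the standard cascade.

**TABLE II: Leading terms of regret bounds under cascading feedback.**

| Work | Rewards | Costs? | Regret |
|---|---|---|---|
| Dai et al. [1] | Monotone, Lipschitz | ✓ | $B\sqrt{KLT\ln T}/p^*$ |
| Ye et al. [9] | Cardinality-constrained problems | × | $(\ln K)\sqrt{KLT}/p^*$ |
| Wang and Chen [6] | TPM-smooth with constant $B_1$ | × | $B_1\sqrt{KLT\ln T}$ |
| Vial et al. [8] | Disjunctive | × | $\tilde O(\sqrt{LT})$ |
| This paper, free order | Monotone, Lipschitz | ✓ | $B\min\{K,\ln(e/p^*)\}\sqrt{LT}$ |

Cascading bandits were introduced in [2] and extended in [3], [4]. For general probabilistically triggered arms, a square-root dependence on $1/p^*$ is known from the upper bound of [5] and the lower bound of [6]. That exponent in our imposed-order results is therefore not new. Wang and Chen [6] remove $p^*$ under triggering probability modulated (TPM) smoothness. Variance-aware indices reduce the dependence on $K$ under a related condition [7] and for disjunctive rewards [8]. RR was used for linear semi-bandits with knapsacks in [10]. We know of no earlier bound that is logarithmic in $1/p^*$ for all monotone Lipschitz rewards, even without costs.

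Several ingredients have precedents:

- The effect of list order on exploration is discussed in [2], [14], and random orders are standard in stochastic probing [15].
- Our radius follows MOSS [11] and its anytime version [12]. Ye et al. [9] bring MOSS to CMAB.
- Estimation from hit times is inverse binomial sampling [13].
- Mean-dependent cost intervals are used in bandits with knapsacks [16].
- Our lower bounds build on the testing argument of [17].

## III. Model and Preliminaries

Throughout, $C$ is a universal constant that may change between lines, and $\ell(x)=\ln(e+x)$. For a vector $a$, we write $a(S)=\sum_{i\in S}a_i$.

### A. Reward and Cost Functions

The feasible actions form a family $\mathcal F\subseteq2^{[L]}$, with $K=\max_{S\in\mathcal F}|S|$. Weights and costs $(\boldsymbol w_t,\boldsymbol c_t)\in\{0,1\}^L\times[0,1]^L$ are i.i.d. over rounds, with unknown means $(w,c)$. The expected reward $f(S,w)\ge0$ is a known function. It is nondecreasing in $w\in[0,1]^L$ and satisfies

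$$|f(S,w)-f(S,w')|\le B\sum_{i\in S}|w_i-w_i'|.$$

Let $0<b\le K$, and assume some action has $c(S)\le b$. Let $S^*$ maximize $f(S,w)$ among such actions, and put $f_{\max}=\max_Sf(S,w)$. The regret and the violation are

$$R^\alpha(T)=\mathbb E\sum_{t=1}^T\big[\alpha f(S^*,w)-f(S_t,w)\big],\qquad V(T)=\Big[\frac1T\sum_{t=1}^T\boldsymbol c_t(S_t)-b\Big]_+.$$

### B. Feedback Models

The action $S_t$ is arranged as a list. The feedback consists only of its costs and the weights of a nonempty prefix. The prefix length is determined by the list, $\boldsymbol w_t$, and fresh randomness.

Each action has a default order, which may be any order. Let $p^*$ be the minimum, over actions, of the probability of seeing the entire list in its default order. The order is *imposed* if the agent must use the default, and *free* if it may permute the list.

Fix a known $z\in\{0,1\}$. A weight equal to $z$ is a *hit*, and $v_i=\Pr\{\boldsymbol w_{t,i}=z\}$. We consider three classes.

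- **$d$-hit.** Weights are independent across arms, and the scan stops after the $d$-th hit, for a known $d\in[K]$. For $d=1$ this is the conjunctive ($z=0$) or disjunctive ($z=1$) cascade. For $d=K$ it is semi-bandit feedback.
- **Unbiased.** In the default order, the event that arm $i$ is seen is independent of $\boldsymbol w_{t,i}$. This standard assumption [6], [7] covers the first class.
- **Arbitrary.** Nothing is assumed about dependence or the stopping rule.

The bound (1) implicitly requires unbiased feedback; see Section V-D.

## IV. Algorithm Design

### A. RR for Constrained Optimization

Given estimates $(w',c')$, the relaxed problem maximizes $F(x,w')$ over $x\in\mathrm{conv}\{\mathbb I_S:S\in\mathcal F\}$ subject to $c'\cdot x\le b$.

**Definition 1** (Nice RR pair [1])**.** *A relaxation $F$ and a rounding procedure $\sigma$ are nice with ratio $\alpha\in(0,1]$ if:*

1. *the relaxed problem can be $\alpha$-approximated in polynomial time;*
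2. *$\sigma(x)$ returns $S\in\mathcal F$ in polynomial time, with $\mathbb E\,\mathbb I_S=x$;*
3. *$F(\mathbb I_S,\cdot)=f(S,\cdot)$ for $S\in\mathcal F$;*
4. *$\mathbb E_{S\sim\sigma(x)}F(\mathbb I_S,\cdot)\ge F(x,\cdot)$.*

We use only one consequence. If $c'(S^*)\le b$, then $\mathbb I_{S^*}$ is feasible for the relaxed problem, so the rounded solution $S$ satisfies

$$\mathbb Ef(S,w')\ge\alpha f(S^*,w'),\qquad \mathbb E\,c'(S)\le b.\tag{2}$$

### B. HitRR for Online Learning

For $k\ge1$ and $h>0$, define

$$s_k(h)=\sqrt{\ell(h/k)/k},\qquad r_k(h)=2s_k(h)+2s_k(h)^2.$$

Both decrease in $k$ and increase in $h$. Let $h_t=\gamma t/L$, where $\gamma$ is a parameter. Suppose that $n$ weights of arm $i$ have been recorded before round $t$, of which $m$ were hits. Its reward index is

$$\bar w_{t,i}=\begin{cases}1-\big(1-r_m(h_t)\big)_+\,\dfrac mn,& z=0\quad(\text{equal to }1\text{ if }m=0),\\[2mm] \min\Big\{1,\ \big(1+r_{m+1}(h_t)\big)\dfrac{m+1}{n+1}\Big\},&z=1.\end{cases}\tag{3}$$

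Suppose the arm has been selected $N$ times, with empirical mean cost $\hat c$. With $\iota_t=\ln(8Lt^2/\delta)$, its cost index is

$$\underline c_{t,i}=\min\big\{x\ge0:\hat c\le x+\sqrt{2x\iota_t/N}+\iota_t/N\big\},\tag{4}$$

or $0$ if $N=0$.

**Algorithm 1 (HitRR).** The inputs are a nice RR pair, $b$, $z$, $\delta\in(0,1)$, $\gamma\in(0,2K]$, and a mode: Shuffle, First or Keep. In each round $t$:

1. Compute $\bar w_t$ and $\underline c_t$ by (3) and (4).
2. Obtain $S_t$ by RR on $(\bar w_t,\underline c_t)$. If the relaxed problem is infeasible, take any action.
3. In mode Keep, play $S_t$ in its default order. Otherwise use a uniformly random order.
4. Record all costs of $S_t$. In mode First, record only the first weight. Otherwise record every weight seen.

Each round takes one RR call and $O(L)$ further operations.

## V. Theoretical Analysis

We begin with concentration results for costs and for hits.

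**Lemma 1.** *With probability at least $1-\delta/2$, the following event $\mathcal N$ holds. For all $t$ and $i$, with $N$ as in (4),*

$$0\le c_i-\underline c_{t,i}\le\min\big\{1,\ 2\sqrt{2c_i\iota_t/N}+2\iota_t/N\big\}.$$

*Proof.* A cost of arm $i$ has variance at most $c_i$. By Bernstein's inequality, $|\hat c-c_i|\le\sqrt{2c_i\iota_N/N}+\iota_N/N$ for all $i$ and $N\ge1$, except with probability $\sum_{i,N}2e^{-\iota_N}\le\delta/2$. Since $\iota_N\le\iota_t$, the value $x=c_i$ is then admissible in (4), so $\underline c_{t,i}\le c_i$. Adding the bounds on $c_i-\hat c$ and $\hat c-\underline c_{t,i}$ gives the other inequality. □

Let $\mathcal G_t$ be generated by the rounds before $t$ and the unordered set $S_t$. Let $q_{t,i}$ be the probability, given $\mathcal G_t$, that the weight of $i$ is recorded in round $t$. We will verify the following condition in each setting.

**(U)** Given $\mathcal G_t$, the event that the weight of $i$ is recorded is independent of $\boldsymbol w_{t,i}$.

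Extend the records of arm $i$ after round $T$ by fresh samples. Under (U), they form an i.i.d. sequence with hit probability $v_i$. Indeed, prescribe the first $n-1$ records and the round $t$ of the $n$-th. This event is the intersection of an event in $\mathcal G_t$ with the event that $i$ is recorded in round $t$. Given it, the $n$-th record is a hit with probability $v_i$.

For $v_i>0$, let $\tau_k$ be the position of the $k$-th hit in this sequence, with $\tau_0=0$. Set $y_k=v_i\tau_k/k$. The counters in (3) satisfy $\tau_m\le n<\tau_{m+1}$. Let $\phi(a)=a-1-\ln a$.

**Lemma 2.** *Assume (U) and $v_i>0$.*

*(i) If $a>1$, then $\Pr\{\exists k\ge j:y_k\ge a\}\le e^{-j\phi(a)}$. If $0<a<1$, the same bound holds for $\Pr\{\exists k\ge j:y_k\le a\}$.*

*(ii) For $k\ge7$, $\|y_k-1\|_6\le3/\sqrt k$ and $\|1/y_k\|_6\le7$.*

*Proof.* Attach to each record an independent exponential variable with mean $v_i$, and let $\Gamma_k$ be the sum of the first $\tau_k$ of them. By Poisson thinning, $\Gamma_k\sim\mathrm{Gamma}(k,1)$. Its conditional mean given the records is $ky_k$. Thus $\mathbb E\psi(y_k)\le\mathbb E\psi(\Gamma_k/k)$ for every convex $\psi$ on $(0,\infty)$.

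Part (ii) follows from $\mathbb E(\Gamma_k-k)^6=15k^3+130k^2+120k$ and $\mathbb E\,\Gamma_k^{-6}\le(k-6)^{-6}$.

For (i), the $y_k$ are running averages of i.i.d. variables, so they form a reverse martingale. Apply Doob's inequality to $(e^{\lambda jy_k})_{k\ge j}$ with $\lambda=1-1/a$. Either probability is at most $e^{-\lambda ja}(1-\lambda)^{-j}=e^{-j\phi(a)}$. □

### A. Regret Analysis

The index (3) is not meant to be optimistic with high probability. We instead bound its expected under-estimation on $S^*$, and charge its over-estimation on $S_t$ to recorded hits. To state the result, define

$$\Lambda=\min\{K,\ d+\ln(1/p^*)\},\qquad \Delta=zL\,\ell(KT/L)^2,\qquad \widetilde R=R^\alpha(T)-\delta Tf_{\max}.$$

**Theorem 1.** *For every monotone $B$-Lipschitz reward, every nice RR pair with ratio $\alpha$, and every $T\ge1$, HitRR has the following guarantees.*

*(a) For $d$-hit feedback and free order, mode Shuffle with $\gamma=d$ gives*

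$$\widetilde R\le CB\Lambda\Big(\sqrt{LT/d}+\Delta/d\Big).$$

*(b) For arbitrary feedback and free order, mode First with $z=0$ and $\gamma=1$ gives*

$$\widetilde R\le CBK\sqrt{LT}.$$

*(c) For unbiased feedback and $0<p\le p^*$, mode Keep with $z=0$ and $\gamma=pK$ gives*

$$\widetilde R\le CB\sqrt{KLT/p}.$$

*If no such $p$ is known, $\gamma=K$ gives $\widetilde R\le CB\sqrt{KLT\,\ell(1/p^*)/p^*}$.*

*(d) For $1$-hit feedback and $0<p\le p^*$, mode Keep with $\gamma=p\ln^2(e/p)$ gives*

$$\widetilde R\le CB\Big(\sqrt{LT\,\ell(\ln(1/p))/p}+\Delta/p\Big).$$

**Remark 1.** The term $\Delta$ is zero for $z=0$. For $z=1$, it is at most $C\sqrt{LT}$ once $T\ge L\ln^4(eK)$. If $f_{\max}\le BK$, as in [1], the choice $\delta=1/(KT)$ makes $\delta Tf_{\max}\le B$. Table I uses this normalization.

The first lemma is the source of the logarithm.

**Lemma 3.** *Under $d$-hit feedback, every action satisfies $v(S)\le2\Lambda$. In a uniformly random order, each $i\in S$ is seen with probability at least $d/(3\Lambda)$, independently of its own weight.*

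*Proof.* Let $H$ count the hits among all but the last item of the default order. The entire list is seen exactly when $H\le d-1$. Hence

$$p^*\le2^{d-1}\,\mathbb E\,2^{-H}\le2^{d-1}e^{-(v(S)-1)/2}.$$

This gives $v(S)\le2(d+\ln(1/p^*))$. Also $v(S)\le K$.

Whether $i$ is seen depends only on the order and the other weights. Condition on those weights, and let $J$ count the hits in $S\setminus\{i\}$. Arm $i$ is seen exactly when its rank among itself and these $J$ arms is at most $d$. This has probability $\min\{1,d/(J+1)\}\ge d/(d+J)$. By Jensen's inequality and $d\le\Lambda$, the expectation is at least $d/(d+2\Lambda)\ge d/(3\Lambda)$. □

**Lemma 4** (Under-estimation)**.** *Under (U), $\mathbb E(w_i-\bar w_{t,i})_+\le Cv_i/\sqrt{h_t}$.*

*Proof.* The left side is zero if $v_i=0$. Otherwise let $D=(w_i-\bar w_{t,i})_+/v_i$, and evaluate $r_k,s_k$ at $h=h_t$. Suppose $D>\epsilon>0$.

- If $z=1$, then $\epsilon<1$. Since $n+1\le\tau_{m+1}$, the index $k=m+1$ satisfies $y_k\ge(1+r_k)(1+\epsilon)$.
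- If $z=0$, then $r_m<1$, so $m\ge2$. Since $n\ge\tau_m$, the index $k=m$ satisfies $y_k\le(1-r_k)/(1+\epsilon)$.

We use three elementary properties of $\phi$:

1. $\phi(aa')=\phi(a)+\phi(a')+(a-1)(a'-1)$, which is at least $\phi(a)+\phi(a')$ when $a,a'$ lie on the same side of $1$.
2. $\phi(1+\epsilon)\ge\kappa:=\phi(1/(1+\epsilon))$.
3. $\phi(1\pm r_k)\ge2s_k^2$ whenever defined, because $\ln(1+2s+2s^2)\le2s$ and $\phi(1-r)\ge r^2/2$.

Let $j\in\{1,2,4,\dots\}$. For $k\in[j,2j)$ we have $r_k\ge r_{2j}$. By Lemma 2(i), the probability that some $k$ in this block satisfies the relevant inequality is at most

$$\exp(-2js_{2j}^2-j\kappa)\le(2j/h)e^{-j\kappa}.$$

If $\epsilon\le1$, then $\kappa\ge\epsilon^2/8$. The dyadic sum satisfies $\sum_jje^{-j\kappa}\le2\int_0^\infty e^{-x\kappa}dx\le16/\epsilon^2$.

If $\epsilon>1$, then $z=0$ and only $j\ge2$ occurs. With $x=e^{-\kappa}\le\min\{e^{-1/8},e/\epsilon\}$, we get $\sum_{j\ge2}jx^j\le2x^2/(1-x)^2\le C/\epsilon^2$.

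Thus $\Pr\{D>\epsilon\}\le\min\{1,C/(h\epsilon^2)\}$. Integrating over $\epsilon$ proves the lemma. □

**Lemma 5** (Over-estimation)**.** *Assume (U). There are nonnegative $\mathcal G_t$-measurable variables with $(\bar w_{t,i}-w_i)_+=v_i\eta_{t,i}+\zeta_{t,i}$ such that, for every $u>0$ and $\theta=\sqrt{\ell(h_T/u)/u}$,*

$$\mathbb E\sum_{t\le T,\,i}q_{t,i}\zeta_{t,i}\le C\Delta,\qquad \mathbb E\sum_{t\le T,\,i}q_{t,i}v_i\min\{\eta_{t,i},\eta_{t,i}^3/\theta^2\}\le CLu\theta.$$

*Proof.* Evaluate $r_k,s_k$ at $h=h_T$; these values bound those of all earlier rounds. Call $k$ *early* if $s_k^2>1/8$, that is, if $k<8\ell(h/k)$.

If $z=1$ and $m+1$ is early, assign the whole excess $(\bar w_{t,i}-w_i)_+$ to $\zeta_{t,i}$. Otherwise assign it to $v_i\eta_{t,i}$. When $v_i=0$ we have $m=0$, so the second case requires $z=0$, and the excess is zero. We then set $\eta_{t,i}=0$.

*First sum.* For early $k$, $(1+r_k)k\le16\ell(h)$. Hence $\zeta_{t,i}\le16z\ell(h)/(n+1)$. Inside the expectation, replace $q_{t,i}$ by the indicator that $i$ is recorded. An arm with $n_i$ records in total contributes at most $32z\ell(h)\ell(n_i)$. The bound follows from $\sum_in_i\le KT$, concavity of $\ell$, and $h\le2KT/L$.

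*Second sum.* Fix an arm with $v_i>0$. By (U), we may replace $q_{t,i}v_i$ by the indicator that a hit of $i$ is recorded. At the start of the round that records the $k$-th hit, $m=k-1$ and $n=\tau_k-1$. We bound $\eta_{t,i}$ in that round by a variable $\xi_k$ with $\|\xi_k\|_3\le Cs_k$.

For early $k$, take $\xi_k=1\le3s_k$. This is valid because $\eta_{t,i}=0$ for $z=1$, while the excess is at most $v_i$ for $z=0$.

Otherwise $k\ge8$. By (3), $\eta_{t,i}$ is at most

$$\Big(\frac{1+r_k}{y_k}-1\Big)_+\ \ \text{if }z=1,\qquad \Big(1-\frac{(1-r_{k-1})_+(1-1/k)}{y_k}\Big)_+\ \ \text{if }z=0.$$

Both are at most $\xi_k=(r_{k-1}+1/k+|y_k-1|)/y_k$. Since $\ell(ax)\le a\ell(x)$ for $a\ge1$, we have $s_{k-1}\le\frac87s_k$, and so $r_{k-1}\le4s_k$. Also $k^{-1/2}\le s_k$. Hölder's inequality and Lemma 2(ii) give $\|\xi_k\|_3\le56s_k$.

The arm therefore contributes at most $C\sum_{k\le u}s_k+C\theta^{-2}\sum_{k>u}s_k^3$. Put $\lambda=\ell(h/u)=u\theta^2$. Then $\ell(h/k)\le\lambda\ln(eu/k)$ for $k\le u$, and $\ell(h/k)\le\lambda$ for $k>u$. Hence

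$$\sum_{k\le u}s_k\le\int_0^u\sqrt{\frac{\lambda\ln(eu/x)}x}\,dx\le Cu\theta,\qquad \frac1{\theta^2}\sum_{k>u}s_k^3\le\frac{3\lambda^{3/2}}{\theta^2\sqrt u}=3u\theta.$$

Summing over arms completes the proof. □

*Proof of Theorem 1.* We prove one inequality and then specialize it. Suppose (U) holds, and that positive constants $q,W,M$ satisfy, in every round,

$$q_{t,i}\ge q\ \ (i\in S_t),\qquad \sum_{i\in S_t}v_i\sqrt{q/q_{t,i}}\le W,\qquad v(S^*)\le M.$$

We claim that

$$\widetilde R\le CB\sqrt{LT}\left(\frac M{\sqrt\gamma}+\sqrt{\frac Wq\,\ell\Big(\frac\gamma{qW}\Big)}\right)+\frac{CB\Delta}q.\tag{5}$$

The event $\{\underline c_t\le c\}$ is determined before the rounding in round $t$. By Lemma 1, it fails with probability at most $\delta$, and the round then contributes at most $f_{\max}$. When it holds, (2) bounds the conditional expected regret by that of

$$\alpha\big[f(S^*,w)-f(S^*,\bar w_t)\big]+\big[f(S_t,\bar w_t)-f(S_t,w)\big].$$

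Monotonicity and Lipschitz continuity now give

$$\widetilde R\le B\,\mathbb E\sum_t\sum_{i\in S^*}(w_i-\bar w_{t,i})_++B\,\mathbb E\sum_t\sum_{i\in S_t}(\bar w_{t,i}-w_i)_+.$$

By Lemma 4, the first expectation is at most $CM\sqrt{LT/\gamma}$. For the second, note that for $x\ge0$ and $0<\rho\le1$,

$$x\le\theta\sqrt\rho+\rho^{-1}\min\{x,x^3/\theta^2\}.$$

Indeed, if $x>\theta\sqrt\rho$, the last term alone is at least $x$. Apply this with $x=\eta_{t,i}$ and $\rho=q/q_{t,i}$. By Lemma 5, the second expectation is at most

$$\theta WT+CLu\theta/q+C\Delta/q.$$

Choosing $u=qWT/L$ proves (5).

(a) Lemma 3 gives (U), $q=d/(3\Lambda)$ and $W=M=2\Lambda$. Here $\gamma/(qW)=3/2$.

(b) The first item is always seen and is chosen independently of $\boldsymbol w_t$. So (U) holds, with $q=1/K$ and $W=M=K$.

(c) Condition (U) is the assumption. Take $W=M=K$ and $q=p$. For $\gamma=K$, take $q=p^*$.

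(d) Condition (U) holds by independence. Take $q=p$, and $M=2\ln(e/p)$ by Lemma 3. Number the items of $S_t$ in their default order, and let $a_j\ge p$ be the probability that item $j$ is seen. For $j<|S_t|$ we have $a_{j+1}=a_j(1-v_j)$, so

$$v_j/\sqrt{a_j}\le2\big(a_{j+1}^{-1/2}-a_j^{-1/2}\big).$$

Telescoping and adding the last item gives $\sum_jv_j/\sqrt{a_j}\le3/\sqrt p$. Thus $W=3$ is valid. Finally, $\ell(\gamma/(qW))=\ell(\ln^2(e/p)/3)\le C\ell(\ln(1/p))$. □

### B. Violation Analysis

The regret improvement costs nothing in the order of the violation.

**Theorem 2.** *Let $\beta=L\iota_T/T$. In every mode, with probability at least $1-\delta$,*

$$V(T)\le C\big(\sqrt{b\beta}+\beta\,\ell(K/\beta)\big).$$

*Proof.* Write $\iota=\iota_T$. Let $N_i$ be the total number of selections of arm $i$, and put $A=\sum_tc(S_t)=\sum_ic_iN_i$. On $\mathcal N$, summing Lemma 1 over the selections of $i$ gives at most $4\sqrt{2\iota c_iN_i}+5\iota\,\ell(N_i/\iota)$. By concavity and $\sum_iN_i\le KT$,

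$$A\le\sum_t\underline c_t(S_t)+4\sqrt{2\iota LA}+5L\iota\,\ell(K/\beta).\tag{6}$$

Fix $\lambda\in(0,1]$. If $Y_t\in[0,K]$ is adapted with conditional mean $\mu_t$, then $\exp\big(\sum_t[\lambda Y_t-(\lambda+\lambda^2)\mu_t]/K\big)$ is a supermartingale. Hence, except with probability $e^{-\iota}\le\delta/8$,

$$\sum_tY_t\le(1+\lambda)\sum_t\mu_t+K\iota/\lambda.$$

Apply this first to $\underline c_t(S_t)$, whose conditional means are at most $b$ on $\mathcal N$ by (2). Apply it also to $\boldsymbol c_t(S_t)$, whose mean given $\mathcal G_t$ is $c(S_t)$.

In (6), use $4\sqrt{2\iota LA}\le\lambda A/2+16L\iota/\lambda$ and $(1-\lambda/2)^{-1}\le1+\lambda$. Since $K\le L$, we obtain

$$\frac1T\sum_t\boldsymbol c_t(S_t)\le(1+\lambda)^3b+69\beta/\lambda+20\beta\,\ell(K/\beta).$$

Now use $(1+\lambda)^3\le1+7\lambda$ and take $\lambda=\min\{1,\sqrt{\beta/b}\}$. □

Since $b\le K$ and $V(T)\le K$, this implies the $O(\sqrt{K\beta})$ bound of [1].

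### C. Lower Bounds

The hard instances have zero costs, the reward $f(S,w)=B\,w(S)$, and the bases of a partition matroid as actions. The linear relaxation, rounded independently in each part, is a nice RR pair with $\alpha=1$.

**Theorem 3.** *Let $2\le K\le L/2$, $0<p\le1/2$ and $z\in\{0,1\}$. Let $T\ge L$ for free order, and $T\ge L/p$ for imposed order. For every cell of Table I and every algorithm, some instance in that cell has $p^*\ge p$ and regret $R^1(T)$ at least $1/C$ times the entry.*

*Proof.* Form $G\in\{K-1,K\}$ disjoint groups of $g=\lfloor L/K\rfloor\ge2$ arms. An action takes one arm from each group. For free order, $G=K$. For imposed order, $G=K-1$, and every list begins with one extra arm, the *gate*. In both cases $G\ge K/2$ and $L/4\le Gg\le L$.

*A common testing bound.* Fix $v\le1/4$ and $\epsilon\le v/2$. An instance is indexed by $\vartheta\in\{0,\dots,g\}^G$. Every arm of group $j$ has parameter $v$, except arm $\vartheta_j$ if $\vartheta_j\ne0$. That arm has parameter $v\pm\epsilon$, with the sign that increases its mean weight.

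In a *live* round, group arms are hits independently, with these parameters as probabilities. In a *blank* round there are no hits. Rounds are blank with probability $1/2$ in case 3 below, and are always live in cases 1, 2, 4 and 5. Missing a special arm thus loses at least $B\epsilon/2$.

Call the observation of a group arm in a live round a *live observation*. Suppose that, for every instance and list, a round has at most $\mu$ live observations in expectation. We show that, if $T\ge L/(16v\mu)$, some instance has

$$R^1(T)\ge C^{-1}BK\sqrt{vLT/\mu}.\tag{7}$$

Draw the $\vartheta_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[g]$. Write $\mathbb E_{j,a}$ for expectation given $\vartheta_j=a$. Let $Q_{j,a}$ and $Y_{j,a}$ count the selections and the live observations of arm $a$ of group $j$. Because each event $\vartheta_j=0$ has probability $1/2$,

$$\sum_{j\in[G],\,a\in[g]}\mathbb E_{j,0}Y_{j,a}\le2\,\mathbb E\sum_{j,a}Y_{j,a}\le2\mu T.$$

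This holds however the agent orders its lists.

Add the other coordinates of $\vartheta$ and all auxiliary coins to the transcript. Then only live observations of arm $(j,a)$ distinguish $\vartheta_j=0$ from $\vartheta_j=a$. Each contributes divergence $\mathrm{kl}(v,v\pm\epsilon)\le4\epsilon^2/v$. The chain rule and Pinsker's inequality give

$$\mathbb E_{j,a}Q_{j,a}\le\mathbb E_{j,0}Q_{j,a}+T\sqrt{2\epsilon^2\,\mathbb E_{j,0}Y_{j,a}/v}.$$

Averaging and applying Jensen's inequality,

$$\frac1{GgT}\sum_{j,a}\mathbb E_{j,a}Q_{j,a}\le\frac1g+\sqrt{\frac{4\epsilon^2\mu T}{vGg}}.$$

Take $\epsilon=\frac18\sqrt{vGg/(\mu T)}$, which is at most $v/2$ by the condition on $T$. The right side is then at most $3/4$. The average regret is therefore at least $\frac G2\cdot\frac{B\epsilon}2\cdot\frac T4$, which proves (7).

*The six cells.* In cases 1–5, the assumption on $T$ implies $T\ge L/(16v\mu)$, and substitution in (7) gives the entry.

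1. **$d$-hit, free.** Take $v=\min\{K,\max\{d,\ln(1/p)\}\}/(4K)$. Each item seen is a hit with probability at least $v/2$, and at most $d$ hits are seen. So $\mu=2d/v$ is valid. If $d\ge\ln(1/p)$, a list has at most $3d/8$ hits in expectation, and Markov's inequality gives $p^*\ge5/8$. Otherwise $p^*\ge(1-3v/2)^K\ge e^{-3vK}\ge p$.

2. **Unbiased, free.** Take $v=1/4$. An independent coin reveals the whole list with probability $p$, and otherwise only its first item. Then $p^*=p$, and $\mu=1+pK$ is valid.

3. **Arbitrary, free.** Take $v=1/4$, use blank rounds, and stop at the first hit. Blank rounds reveal the whole list, so $p^*\ge1/2$. As in case 1, $\mu=8$ is valid.

4. **$1$-hit, imposed.** The gate is independently a hit with probability $1-2p$. Take $v=1/(4K)$. Then $p^*\ge2p\cdot\frac58\ge p$, and $\mu=2pK$ is valid.

5. **Unbiased, imposed.** Give the gate a constant weight, and use the rule of case 2 with $v=1/4$. Then $p^*=p$, and $\mu=pK$ is valid.

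6. **Arbitrary, imposed.** Here we argue directly. Stop at the first hit, and let the gate be a hit with probability $1/2$. If it is not a hit, no arm is, so $p^*=1/2$. If it is a hit, one fixed unknown arm in each group has weight $1$ and the others have weight $0$. The feedback is independent of which arms these are. Choosing them uniformly gives regret at least $BGT\cdot\frac12(1-1/g)\ge BKT/8$. □

### D. Discussions

Theorems 1 and 3 establish Table I. The upper bound for unbiased feedback with free order is the better of parts (b) and (c). The upper bound $BKT$ is trivial. For $d$-hit feedback with free order, the bounds match for all $T\ge L$ when $z=0$, and for all $T\ge L\ln^4(eK)$ when $z=1$.

Reordering is necessary for the logarithmic rate. By case 4, every algorithm that keeps the default order has worst-case regret $\Omega(B\sqrt{LT/p})$. On the same class, shuffling gives $O(B\ln(e/p)\sqrt{LT})$. In the language of [6], Lemma 3 says that shuffling makes every $B$-Lipschitz reward TPM-smooth with constant $3B\Lambda/d$.

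Even without reordering or knowledge of $p^*$, part (c) improves (1). It removes $\sqrt{\ln T}$ and replaces $1/p^*$ by $\sqrt{\ell(1/p^*)/p^*}$.

The model of [1] permits dependent weights and does not state unbiasedness. Case 6 shows that (1) cannot hold in that generality. The free initial sample used in [1] does not help, since it is uninformative with probability $1/2$. Part (b) gives an optimal guarantee for arbitrary dependence when the order is free.

## VI. Applications

We use the RR pairs of [1] and set $\delta=1/(KT)$. Theorem 2 applies in each case.

### A. Mobile Crowdsensing

A platform selects $K$ tasks and earns the linear reward $w(S)$, so $\alpha=B=1$. Suppose it polls the tasks in an order of its choice, and polling ends after $d$ failures. Parts (a) and (b) of Theorem 1 give the following.

**Corollary 1.** *With independent tasks, the regret is $O(\Lambda\sqrt{LT/d})$. With arbitrarily correlated tasks, it is $O(K\sqrt{LT})$.*

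For example, take $d=1$ and independent failure probabilities of at least $1/3$. Then (1) contains a factor of at least $(3/2)^{K-1}$, whereas Corollary 1 is linear in $K$.

### B. Network Routing

A physical path imposes its order, and observation stops at the first failed link. Part (d) applies with $z=0$.

**Corollary 2.** *Suppose links are independent and a bound $0<p\le p^*$ is known. For any monotone $B$-Lipschitz path utility with $f_{\max}\le BK$ and a nice RR pair, the $\alpha$-regret is $O(B\sqrt{LT\,\ell(\ln(1/p))/p})$, whatever the path length.*

### C. Multi-LLM Selection

The agent orders the selected models, and the user stops at the first satisfactory answer. Part (a) applies with $z=d=1$.

**Corollary 3.** *Suppose answers are independent and $T\ge L\ln^4(eK)$. For any monotone $B$-Lipschitz utility with $f_{\max}\le BK$ and a nice RR pair, the $\alpha$-regret is $O(B\min\{K,\ln(e/p^*)\}\sqrt{LT})$.*

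For conjunctive and disjunctive rewards under their own stopping rules, TPM methods already remove $p^*$ in the cost-free problem [6], [7]. Corollaries 2 and 3 matter most for utilities without that structure, such as additive ones.

## VII. Conclusion and Future Directions

When the agent chooses the order, the factor $\sqrt{K\ln T}/p^*$ in the regret for the standard cascade can be replaced by $\min\{K,\ln(e/p^*)\}$, and this is optimal. When the order is imposed, a polynomial dependence on $1/p^*$ must remain.

Three questions about imposed orders remain open: closing the doubly logarithmic gap for $d=1$, finding the exact rate for general $d$, and attaining the bounds tuned to $p$ without knowing $p$.
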